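# Projective Fusion Without Knowledge of the Input, for Costs of Negative Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao's lower envelope fuser is optimal among the fusers that assign a sensor to each input, but running it requires the input that is being measured. We treat fusers that see only the sensor outputs and a possibly empty part of the input. The cost is assumed to be of negative type, as the quadratic, Euclidean and misclassification costs are. A fuser is judged by its largest expected error over all joint distributions that respect the sensors' error regressions.

We construct a randomized projective fuser whose error is bounded by a lower envelope of weighted sums of these regressions. For unbounded translation-invariant costs it is exactly optimal among translation-equivariant projective fusers, in every dimension and for every input distribution. Among all projective fusers, it is optimal to first order when bounded error regressions are scaled to zero. It is exactly optimal for classification if the error rates in each class sum to at most one. For bounded costs and finitely many values of the side information, its error bound can be reached from a sample of size $l$ at the distribution-free rate $l^{-1/2}$. The constant in this rate is necessarily exponential in the number of sensors.

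## 1 Introduction

Consider sensors $S_1,\dots,S_N$ that respond to a random input $X$ with outputs $Y=(Y^{(1)},\dots,Y^{(N)})$. Inputs and outputs lie in a closed set $\mathcal X\subseteq\mathbb R^d$ with at least two points. For a cost $C$, the *error regression* and the *expected error* of $S_i$ are

$$e_i(x)=E[C(X,Y^{(i)})\mid X=x],\qquad I(S_i)=E\,e_i(X).$$

We assume that both are finite, and write $e=(e_1,\dots,e_N)$.

Rao [12] studied fusers that partition the input space and copy one sensor on each block. His Theorem 2.1 says that the best of them is the lower envelope fuser $f_{LE}$, which has error $I(f_{LE})=E\min_i e_i(X)$. Its design needs only the error regressions, and its error does not depend on how the sensors are correlated. However, it selects a sensor by looking at $X$. The theorem also leaves out the fusers that select a sensor by looking at $Y$, such as the median.

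We address both limitations. Let $W=w(X)$ be the part of the input available to the fuser, where $w$ is a Borel map into a Euclidean space. Rao's setting is $W=X$, and a constant $W$ means that only $Y$ is available. A *fuser* is a possibly randomized Borel rule $f(W,Y)\in\mathcal X$, with expected error $I(f)=E\,C(X,f(W,Y))$. It is *projective* if it always returns one of the $Y^{(i)}$. When $\mathcal X=\mathbb R^d$, it is *equivariant* if, for fixed $W$, translating all sensor outputs by a vector translates the law of the fused output by that vector.

As for $f_{LE}$, the sensors are known to the designer only through their error regressions. We therefore define the *guaranteed error* by

$$\bar{\mathcal E}(x,f)=\sup_Q E_Q\,C\big(x,f(w(x),Y)\big),\qquad \bar I(f)=E\,\bar{\mathcal E}(X,f),$$

where $Q$ ranges over the laws of $Y$ with $E_Q\,C(x,Y^{(i)})\le e_i(x)$ for all $i$. We always have $I(f)\le\bar I(f)$, with equality for Rao's partition fusers.

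Except in Example 2.3, the cost is continuous and of *negative type*:

$$C(x,y)=\|\Psi(x)-\Psi(y)\|^2$$

for an injective map $\Psi$ into a Hilbert space. This covers $\|x-y\|_p^q$ for $1\le p\le2$ and $0<q\le p$ [14]. It also covers the misclassification cost on any finite set, and hence the cost of every example in [12].

Our main result, Theorem 2.1, gives a projective fuser $f_{OE}$ with guaranteed error at most an explicit value $I^*$, together with matching lower bounds in the cases listed in the abstract. For $W=X$ we have $I^*=I(f_{LE})$. In general, each input $x$ receives a vector $\lambda^x\ge0$ of sensor weights and is charged $\lambda^x\cdot e(x)$. The only constraint is that the vectors of any two inputs with the same $W$ must *overlap*:

$$\sum_{i=1}^N\min(\lambda_i,\lambda'_i)\ge1. \tag{1}$$

The main step is to show that this pairwise condition suffices, in every dimension and for every cost of negative type. We then study computation and finite-sample performance, the two issues that [12] leaves open for $f_{LE}$.

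Among earlier works, Rao [13] gives finite-sample bounds for projective fusion of function estimators, where the argument is observed. The closest work on unknown correlations is that of de Oliveira, Ishii and Lin [6]. They assume finitely many states and known marginal distributions, solve the two-state problem explicitly, and characterize the value for more states by a concavification. Our model uses less information about each sensor and allows a continuum of states, so neither result contains the other. Balsubramani and Freund [3] find minimax combinations of binary classifiers from loss bounds and unlabeled data. Median-type selection rules in metric spaces [9] assume that most outputs are accurate, which we do not.

Condition (1) is a fractional form of the intersection property of quorum systems [7]. It also occurs in the classical adversary bound of query complexity [2]. The max–min construction in Section 3.3 follows Juditsky and Nemirovski [10], who build on Cai and Low [5] and prove near-optimality in other observation models.

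Section 2 constructs $f_{OE}$ and proves the main theorem. Section 3 compares it with the lower envelope, non-projective fusers and metafusers. Section 4 treats computation and samples.

## 2 Projective Fusers With Unknown Input

Write $[N]=\{1,\dots,N\}$, $\lambda(A)=\sum_{i\in A}\lambda_i$, and $c(t,y)=(C(t,y^{(i)}))_{i\le N}$. For $\phi:2^{[N]}\to[0,1]$ with $\phi(\emptyset)=0$, let

$$\Lambda_\phi=\{\lambda\ge0:\ \lambda(A)\ge\phi(A)\text{ for all }A\}.$$

For $c\in[0,\infty)^N$, define $L_\phi(c)$ by the following pair of dual linear programs:

$$L_\phi(c)=\min_{\lambda\in\Lambda_\phi}\lambda\cdot c=\max\Big\{\sum_{A\ne\emptyset}m_A\phi(A):\ m\ge0,\ \sum_{A\ni i}m_A\le c_i\text{ for all }i\Big\}. \tag{2}$$

The function $L_\phi$ is concave and nondecreasing. Truncating weights at 1 preserves feasibility, so a minimizer can be taken in $[0,1]^N$. Hence $L_\phi(c)\le\|c\|_1$, and $L_\phi$ is 1-Lipschitz for $\|\cdot\|_1$. Adding $\|\phi-\phi'\|_\infty$ to every weight shows that

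$$|L_\phi(c)-L_{\phi'}(c)|\le\|\phi-\phi'\|_\infty\|c\|_1. \tag{3}$$

We call $\phi$ a *quota* if, in addition, $\phi(A)+\phi(A^c)=1$ for all $A$. The quotas form a compact polytope. A nonempty family of nonnegative vectors is *overlapping* if any two of its members, distinct or not, satisfy (1).

**Lemma 2.1**

*(i) If $\phi$ is a quota, then $\Lambda_\phi$ is overlapping.*

*(ii) If $\chi\ge0$, $\chi(\emptyset)=0$ and $\chi(A)+\chi(A^c)\ge1$ for all $A$, then $\chi\ge\phi$ for some quota $\phi$.*

*(iii) Every overlapping family lies in $\Lambda_\phi$ for some quota $\phi$.*

**Proof:** Part (i) follows from the identity

$$\sum_i\min(\lambda_i,\lambda_i')=\min_A\,[\lambda(A)+\lambda'(A^c)].$$

For (ii), replace $\chi$ by $\min(\chi,1)$ and put $\phi(A)=[1+\chi(A)-\chi(A^c)]/2$. For (iii), the same identity lets us apply (ii) to $\chi(A)=\inf_\lambda\lambda(A)$, the infimum being over the family. $\square$

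The next inequality is where the geometry of the cost enters. It was suggested by Hersch's device of centering a measure on a sphere by a conformal map [8], but we prove it directly.

**Lemma 2.2** *Let $Z$ be a random point of a Hilbert space and $B$ an event, both on a finite probability space. Let $(Z',B')$ be an independent copy. For every point $a$,*

$$E\big[1_B1_{B'}\|Z-Z'\|^2\big]\;E\|Z-a\|^2\ \le\ E\|Z-Z'\|^2\;E\big[1_B\|Z-a\|^2\big].$$

**Proof:** Let $\rho=P(B)$, $\mu=EZ$ and $V=E\|Z-\mu\|^2$. We may assume $0<\rho<1$ and $V>0$. Let $\mu_1$ and $V_1$ be the mean and variance of $Z$ given $B$, and put

$$b=\|\mu_1-\mu\|,\qquad s=\|a-\mu_1\|,\qquad \gamma=\rho V_1/V.$$

The four expectations in the statement are, in order, $2\rho^2V_1$, $V+\|a-\mu\|^2$, $2V$ and $\rho(V_1+s^2)$. Since $\|a-\mu\|\le s+b$, it suffices to prove

$$\gamma V+\gamma(s+b)^2\le V_1+s^2.$$

Decomposing the variance over $B$ and its complement gives $V\ge\rho V_1+\rho b^2/(1-\rho)$. Thus $\gamma\le1$ and $b^2\le(1-\gamma)V(1-\rho)/\rho$. If $\gamma<1$, the Cauchy–Schwarz inequality gives

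$$\gamma(s+b)^2\le s^2+\frac{\gamma}{1-\gamma}\,b^2\le s^2+\gamma V\,\frac{1-\rho}{\rho}.$$

If $\gamma=1$, then $b=0$ and the outer inequality still holds. Add $\gamma V$ to both sides and use $\gamma V/\rho=V_1$. $\square$

**Lemma 2.3** *Let $\Lambda$ be overlapping. For every $y\in\mathcal X^N$ there is a probability vector $\pi$ on $[N]$ such that*

$$\pi\cdot c(t,y)\le\lambda\cdot c(t,y)\qquad\text{for all }t\in\mathcal X\text{ and }\lambda\in\Lambda. \tag{4}$$

**Proof:** The simplex is compact, so it is enough to satisfy any finite set of these constraints. By the minimax theorem, it is then enough to show that every finitely supported random pair $(T,\lambda)\in\mathcal X\times\Lambda$ satisfies

$$D:=\min_jE\,C(T,y^{(j)})\ \le\ E[\lambda\cdot c(T,y)].$$

Let $(T',\lambda')$ be an independent copy, and put $G=E\,C(T,T')$. If $G=0$, then $T$ is constant and the claim follows from $\lambda([N])\ge1$.

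If $G>0$, apply Lemma 2.2 with $Z=\Psi(T)$, $a=\Psi(y^{(i)})$ and $B=\{\lambda_i>s\}$. This gives

$$E\big[1_{\{\lambda_i>s\}}C(T,y^{(i)})\big]\ \ge\ \frac DG\,E\big[1_{\{\min(\lambda_i,\lambda_i')>s\}}C(T,T')\big].$$

Integrating over $s>0$, summing over $i$ and using (1), we obtain

$$E[\lambda\cdot c(T,y)]\ \ge\ \frac DG\,E\Big[C(T,T')\sum_i\min(\lambda_i,\lambda'_i)\Big]\ \ge\ D.\qquad\square$$

**Definition 2.1** Let $\phi=(\phi_v)$ be a Borel assignment of a quota to each value $v$ of $W$. Given $(v,y)$, the fuser $f_\phi$ takes the vector $\pi$ of least Euclidean norm that satisfies (4) for $\Lambda_{\phi_v}$. It returns $y^{(j)}$ with probability $\pi_j$. The *overlap envelope fuser* $f_{OE}$ is $f_{\phi^*}$, where $\phi^*$ attains

$$I^*=\min_\phi E\,L_{\phi_W}(e(X))=E\Big[\min_{\phi_0\text{ a quota}}E\big[L_{\phi_0}(e(X))\mid W\big]\Big].\qquad\square$$

The inner expectation is continuous in $\phi_0$ by (3). The sets defined by (4) are nonempty, compact and convex, and have closed graph in $(\phi_v,y)$. The measurable maximum theorem [1, Theorem 18.19] therefore makes both $\phi^*$ and $\pi$ Borel. Suprema of Borel functions over sections of Borel sets, such as $\bar{\mathcal E}$, are universally measurable [4, Proposition 7.47]. We integrate them against completed measures.

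**Example 2.1:** Let $N=2$ and let $W$ be constant. A quota is determined by $a=\phi(\{1\})$, and $L_\phi(c)=ac_1+(1-a)c_2$. Hence $I^*$ is the error of the better sensor. $\square$

**Example 2.2:** Take the quadratic cost on $\mathbb R^d$, a constant $W$, and $M\ge3$ equally likely blocks of inputs. Use one sensor for each pair of blocks, with error regression $\epsilon$ on those two blocks and 1 elsewhere. At any input, only a fraction $2/M$ of the sensors is accurate.

Every sensor has error at least $1-2/M$. Every linear fuser with scalar coefficients summing to one has $\bar I\ge(1-2/M)^2$. To see this, give all the inaccurate sensors the same unit error and apply Jensen's inequality.

On the other hand, any two blocks share an accurate sensor. The indicator vectors of the accurate sets therefore overlap, and $I^*\le(M-1)\epsilon$. $\square$

**Theorem 2.1** *Let the cost be of negative type.*

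*(a) The fuser $f_{OE}$ is projective, uses only $(W,Y)$, and satisfies $I(f_{OE})\le\bar I(f_{OE})\le I^*$.*

*(b) Suppose $\mathcal X=\mathbb R^d$ and $C(x,y)=\psi(x-y)$ with $\psi$ unbounded. Then $f_{OE}$ is equivariant, and every equivariant projective fuser $g$ satisfies*

$$\bar I(g)\ge I^*=\bar I(f_{OE}).$$

*(c) Let $\Delta>0$. Suppose that for every $x$ we have $\|e(x)\|_1\le\Delta$, and $C(x,z)\ge\Delta$ for some $z\in\mathcal X$. Let $X'$ be a conditionally independent copy of $X$ given $W$, and put $\theta=P\{0<C(X,X')<\Delta\}$. Then every projective fuser $g$ satisfies*

$$\bar I(g)\ge I^*-2^N\Delta\sqrt\theta.$$

*In particular, $f_{OE}$ is optimal among all projective fusers if $\theta=0$.*

**Proof:** (a) Take $t=x$ in (4), with $\lambda$ attaining $L_{\phi^*_{w(x)}}(e(x))$. Integrating against any admissible $Q$ gives $\bar{\mathcal E}(x,f_{OE})\le L_{\phi^*_{w(x)}}(e(x))$. Now integrate over $x$.

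For the lower bounds, fix a projective fuser $g$. For $z\ne x$, let $y^A(x,z)$ be the output vector in which the sensors in $A$ read $z$ and the others read $x$. Put

$$u_v(x,z,A)=P\{g(v,y^A(x,z))=z\}.$$

Since $y^A(x,z)=y^{A^c}(z,x)$, we have

$$u_v(x,z,\emptyset)=0,\qquad u_v(x,z,[N])=1,\qquad u_v(x,z,A)+u_v(z,x,A^c)\ge1. \tag{5}$$

Let $m$ be feasible for the maximum in (2) with $c=e(x)$. Then $\sum_Am_A\le\|e(x)\|_1$. Choose points $z_A\ne x$ with $C(x,z_A)\ge\|e(x)\|_1$. Let $Q$ give mass $m_A/C(x,z_A)$ to $y^A(x,z_A)$ for each $A\ne\emptyset$, and the remaining mass to $(x,\dots,x)$. Under $Q$, sensor $i$ has error $\sum_{A\ni i}m_A\le e_i(x)$. Therefore

$$\bar{\mathcal E}(x,g)\ \ge\ \sum_{A\ne\emptyset}m_A\,u_{w(x)}(x,z_A,A). \tag{6}$$

(b) Translating $y$ does not change the set of solutions of (4), so $f_{OE}$ is equivariant. If $g$ is equivariant, then $u_v(x,x+z,A)=u_v(0,z,A)$. Fix $v$ and put

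$$\chi_z(A)=\tfrac12\big[u_v(0,z,A)+u_v(0,-z,A)\big].$$

By (5), $\chi_z(A)+\chi_z(A^c)\ge1$. Choose $z_n$ with $\psi(z_n)\to\infty$ such that $\chi_{z_n}$ converges to some $\chi$. Since $\chi(\emptyset)=0$, Lemma 2.1(ii) gives a quota $\phi\le\chi$.

For $x$ with $w(x)=v$, take $m$ optimal in (2) for $\phi$ and $e(x)$. For large $n$, apply (6) with all $z_A=x+z_n$ and with all $z_A=x-z_n$, and average the two bounds. Letting $n\to\infty$ gives

$$\bar{\mathcal E}(x,g)\ge\sum_{A\neq\emptyset}m_A\chi(A)\ge L_\phi(e(x)).$$

The quota $\phi$ depends only on $v$. Hence $E[\bar{\mathcal E}(X,g)\mid W=v]$ is at least the inner minimum in Definition 2.1, and $\bar I(g)\ge I^*$.

(c) Put

$$\chi_x(A)=\sup\{u_{w(x)}(x,z,A):\ C(x,z)\ge\Delta\}.$$

Let $\lambda^x\in[0,1]^N$ be the minimizer of least norm for $L_{\chi_x}(e(x))$. By (2) and (6),

$$\bar{\mathcal E}(x,g)\ge\lambda^x\cdot e(x). \tag{7}$$

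Suppose $w(x)=w(x')$. If $C(x,x')\ge\Delta$, then (5) gives

$$\lambda^x(A)+\lambda^{x'}(A^c)\ge1\quad\text{for all }A. \tag{8}$$

This also holds if $x=x'$, because $\chi_x([N])=1$.

Now condition on $W=v$, and let $\theta_v$ be the conditional probability that $0<C(X,X')<\Delta$. Then (8) fails for $(X,X')$ with probability at most $\theta_v$. Assume first that $\theta_v<1$, and define

$$\chi(A)=\inf\big\{s:\ P(\lambda^X(A)\le s\mid W=v)>\sqrt{\theta_v}\big\}.$$

For each $\epsilon>0$, the event

$$\{\lambda^X(A)\le\chi(A)+\epsilon,\ \ \lambda^{X'}(A^c)\le\chi(A^c)+\epsilon\}$$

has conditional probability greater than $\theta_v$. It therefore contains a pair that satisfies (8), and so $\chi(A)+\chi(A^c)\ge1$. As $\chi(\emptyset)=0$, there is a quota $\phi\le\chi$.

For each $A$, the event $\lambda^X(A)<\chi(A)$ has conditional probability at most $\sqrt{\theta_v}$. Thus $\lambda^X\in\Lambda_\phi$ except with conditional probability at most $2^N\sqrt{\theta_v}$. Using (7) and $L_\phi(e(x))\le\Delta$, we get

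$$E[\bar{\mathcal E}(X,g)\mid W=v]\ \ge\ E[L_\phi(e(X))\mid W=v]-2^N\Delta\sqrt{\theta_v}.$$

If $\theta_v=1$, this holds for any quota, because the right side is negative. Integrate over $v$ and use $E\sqrt{\theta_W}\le\sqrt\theta$. $\square$

Part (c) has two direct consequences.

- For the misclassification cost, take $\Delta=1$, so that $\theta=0$. Then $f_{OE}$ is optimal among all projective fusers whenever $\sum_ie_i(x)\le1$ for every class $x$.
- Let $e$ be bounded, and replace it by $se$ with $s\to0$. Then $I^*$ becomes $sI^*$. We may take $\Delta$ proportional to $s$, and $\theta\to0$ for every input distribution. The required points $z$ exist for small $s$ because $\sqrt C$ is a metric. So the least guaranteed error among all projective fusers is $sI^*-o(s)$.

The triangle inequality cannot replace the negative type assumption, as we now show.

**Example 2.3:** Let $C$ be the path metric of the graph on $x_1,\dots,x_5,y_1,\dots,y_5$ in which $x_k$ is joined to $y_i$ when $k\ne i$. Let $X$ be uniform on the $x_k$, let $W$ be constant, and let $Y^{(i)}=y_i$. Then $e_i(x_k)$ is 3 if $i=k$ and 1 otherwise. The vectors $\lambda^k_i=\frac13 1_{\{i\ne k\}}$ overlap, so $I^*\le4/3$. But every projective fuser has error $7/5$. $\square$

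## 3 Comparison With Other Fusers

### 3.1 Lower Envelope and Isolation

**Proposition 3.1** *We have*

$$I(f_{LE})\ \le\ I^*\ \le\ E\min_iE[e_i(X)\mid W]\ \le\ \min_iI(S_i).$$

*If all $e_i$ are positive, the first inequality is an equality exactly when some index depending only on $W$ attains $\min_ie_i(X)$ almost surely.*

**Proof:** Every feasible $\lambda$ has total weight at least 1, which gives the first inequality. The quota $\phi(A)=1_{\{i\in A\}}$ has $L_\phi(c)=c_i$, which gives the second. The third is immediate.

Suppose that the first inequality is an equality and that all $e_i>0$. For almost every $x$, the minimizing vector then has total weight 1 and is supported on the best sensors at $x$. Two overlapping vectors of total weight 1 are equal. So this vector depends only on $W$, and any index in its support will do. The converse follows from the second inequality. $\square$

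For $W=X$, the first three quantities coincide and we recover Rao's optimum for costs of negative type. (His theorem, which concerns only partition fusers, holds for any cost.) For every $W$, the fuser $f_{OE}$ is at least as good as each partition fuser that can be run from $W$.

### 3.2 Non-Projective Fusers

Call a fuser *unanimous* if it returns $x$ whenever all sensors read $x$. Weighted averages, medians and projective fusers all have this property. Put $\kappa=1$ if $C$ satisfies the triangle inequality, and $\kappa=2$ otherwise.

**Theorem 3.1** *Under the hypotheses of Theorem 2.1(b), every equivariant fuser satisfies $\kappa\bar I(g)\ge I^*$. Under those of Theorem 2.1(c), every unanimous fuser satisfies $\kappa\bar I(g)\ge I^*-2^N\Delta\sqrt\theta$.*

**Proof:** In both cases $C(x,z)\le\kappa[C(x,a)+C(z,a)]$ for all $a$. Redefine

$$u_v(x,z,A)=\min\Big\{1,\ \frac{\kappa\,E\,C\big(x,g(v,y^A(x,z))\big)}{C(x,z)}\Big\}.$$

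The inequality in (5) still holds, and (6) holds with $\kappa\bar{\mathcal E}$ on the left. Unanimity gives the two equalities in (5), so the proof of (c) applies unchanged.

The proof of (b) uses those equalities only to obtain $\chi(\emptyset)=0$. If $E\,\psi(g(v,0,\dots,0))$ is finite, this follows from $\psi(z_n)\to\infty$. Otherwise $\bar{\mathcal E}(x,g)=\infty$ whenever $w(x)=v$, and there is nothing to prove. $\square$

Thus, for the Euclidean distance or the $\ell_1$ distance, the projective fuser $f_{OE}$ is optimal among *all* equivariant fusers.

**Example 3.1:** For the quadratic cost, the factor 2 is attained. Take two equally likely inputs with regression vectors $(0,1)$ and $(1,0)$, and a constant $W$. Then $I^*=1/2$ by Example 2.1, while the average of the two sensors has guaranteed error $1/4$. $\square$

### 3.3 Metafusers

Rao [12] proposed applying a projective fuser to the outputs of linear fusers. For the quadratic cost, a coordinatewise form of this architecture is optimal among equivariant fusers. Given probability vectors $\alpha^{x,x'}=\alpha^{x',x}$ indexed by pairs from a set of inputs, define the *max–min metafuser*

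$$f(y)=\sup_x\inf_{x'}\sum_i\alpha_i^{x,x'}y^{(i)},$$

where the supremum and infimum are taken in each coordinate. This fuser is Lipschitz and equivariant.

**Theorem 3.2** *Let $C(x,y)=\|x-y\|_2^2$ on $\mathbb R^d$, let $W$ be constant, and let all $e_i$ be positive. For every equivariant fuser $g$ there is a max–min metafuser $f$ with $\bar{\mathcal E}(x,f)\le\bar{\mathcal E}(x,g)$ for all $x$.*

*If $X$ takes finitely many values, the least guaranteed error among equivariant fusers is the minimum of $E[\lambda^X\cdot e(X)]$ over $\lambda^x\ge0$ and $\alpha^{x,x'}$, subject to the convex constraints*

$$\sum_i(\alpha_i^{x,x'})^2/\lambda_i^x\le1\qquad\text{for all }x,x', \tag{9}$$

*where $0/0=0$.*

**Proof:** For $a\in\mathbb R^N$, write $|a|_x=(\sum_i\lambda^x_ia_i^2)^{1/2}$. Condition (9) says that $|\alpha^{x,x'}\cdot a|\le|a|_x$ for all $a$.

Suppose that (9) holds. For scalar outputs $y$ and any $x$,

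$$\inf_{x'}\alpha^{x,x'}\cdot y\ \le\ f(y)\ \le\ \sup_{x'}\alpha^{x',x}\cdot y.$$

Hence $|f(y)-t|\le|y-t\mathbf 1|_x$ for every real $t$. Squaring, summing over coordinates and taking expectations gives $\bar{\mathcal E}(x,f)\le\lambda^x\cdot e(x)$.

Conversely, let $g$ be equivariant. We need only consider inputs with $\bar{\mathcal E}(x,g)<\infty$, and we may assume there is one. Define

$$H(c)=\sup\{E\|g(U)\|^2:\ E\|U^{(i)}\|^2\le c_i\text{ for all }i\}.$$

Equivariance gives $\bar{\mathcal E}(x,g)=H(e(x))$. The function $H$ is nonnegative, nondecreasing and concave. It is finite at the interior point $e(x)$, hence finite everywhere, and it has a supergradient $\lambda^x\ge0$ there. Applying the supergradient inequality to point masses gives, for all $y$,

$$E\|g(y)\|^2\le b_x+\sum_i\lambda^x_i\|y^{(i)}\|^2,\qquad b_x=\bar{\mathcal E}(x,g)-\lambda^x\cdot e(x).$$

Taking $y=0$ shows that $b_x\ge0$.

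Let $\xi$ be a unit vector and set $y^{(i)}=sa_i\xi$. By Minkowski's inequality and equivariance,

$$s\le\big(E\|g(y)\|^2\big)^{1/2}+\big(E\|g(y)-s\xi\|^2\big)^{1/2}\le\big(b_x+s^2|a|_x^2\big)^{1/2}+\big(b_{x'}+s^2|\mathbf 1-a|_{x'}^2\big)^{1/2}.$$

Letting $s\to\infty$ gives $|a|_x+|\mathbf 1-a|_{x'}\ge1$. So the seminorm $n(h)=\inf_a(|a|_x+|h-a|_{x'})$ has $n(\mathbf 1)\ge1$. The Hahn–Banach theorem gives $\alpha$ with $\alpha\cdot\mathbf 1=1$ and

$$|\alpha\cdot h|\le n(h)\le\min(|h|_x,|h|_{x'})\quad\text{for all }h.$$

This is (9) for both $x$ and $x'$. Since $\|\alpha\|_1\ge1$, it remains true when $\alpha_i$ is replaced by $|\alpha_i|/\|\alpha\|_1$. The resulting metafuser satisfies $\bar{\mathcal E}(x,f)\le\lambda^x\cdot e(x)\le\bar{\mathcal E}(x,g)$. Both claims follow. $\square$

## 4 Computation and Sample-Based Fusers

### 4.1 Known Error Regressions

Suppose that $X$ takes $M$ values. By Lemma 2.1,

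$$I^*=\min\big\{E[\lambda^X\cdot e(X)]:\ \lambda^x\ge0,\ \ \lambda^x\text{ and }\lambda^{x'}\text{ satisfy (1) whenever }w(x)=w(x')\big\}.$$

With one extra variable for each term $\min(\lambda_i^x,\lambda_i^{x'})$, this is a linear program with $O(M^2N)$ variables and constraints.

To fuse an observation $(v,y)$, it suffices to find a probability vector $\pi$ with $\pi\cdot c(x,y)\le\lambda^x\cdot c(x,y)$ for the inputs with $w(x)=v$. This linear program is feasible by Lemma 2.3, and the proof of Theorem 2.1(a) applies to the resulting fuser.

For classification with $\sum_ie_i(x)\le1$, an optimal unanimous fuser can therefore be designed and run in time polynomial in $M$, $N$ and the bit length of the data. Some restriction on the error rates is needed unless P = NP.

**Proposition 4.1** *For the misclassification cost with unrestricted error regressions, computing the least guaranteed error of a projective fuser is NP-hard.*

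**Proof:** Take a graph with $M$ vertices, none of them isolated. Let $X$ be a uniform vertex and let $W$ be constant. Use one sensor per edge, with error regression 0 at its endpoints and 1 elsewhere.

Say that $y$ *supports* $x$ if all edges at $x$ read $x$. Then

$$s_x:=1-\bar{\mathcal E}(x,g)=\min\{P(g(y)=x):\ y\text{ supports }x\}.$$

The vertices supported by one $y$ form an independent set, and every independent set is supported by some $y$. So $s$ sums to at most 1 on each independent set. Conversely, given any such $s\ge0$, a projective fuser can return each supported vertex $x$ with probability at least $s_x$.

By linear programming duality, the optimum is $1-\chi_f/M$, where $\chi_f$ is the fractional chromatic number of the graph. Computing $\chi_f$ is NP-hard [11]. $\square$

### 4.2 Unknown Error Regressions

Now let the input distribution be arbitrary, and suppose that we have only an iid sample $(X_1,Y_1),\dots,(X_l,Y_l)$. Choose quotas $\hat\phi$ that minimize

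$$\hat R(\phi)=\frac1l\sum_{j=1}^lL_{\phi_{w(X_j)}}\big(c(X_j,Y_j)\big),$$

and put $\hat f_{OE}=f_{\hat\phi}$. By (2), this minimization is a linear program of size polynomial in $l$ and $2^N$. It estimates no regression function, and we need no smoothness assumption. The next theorem bounds the actual expected error under the sampling distribution.

**Theorem 4.1**

*(a) Suppose that $C\le1$ and that $W$ takes $K$ values. There is an absolute constant $c_0$ such that, for every joint distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$I(\hat f_{OE})\le I^*+c_0N\sqrt{\frac{K2^N+\ln(1/\delta)}{l}}.$$

*(b) Let $\mathcal X=[0,1]$, $C(x,y)=|x-y|$, $W$ constant and $N$ even. Put $n=\frac12\binom N{N/2}$, and let $l\ge n$. For every rule that builds a fuser $\hat g$ from the sample, there is a joint distribution with*

$$E\,I(\hat g)\ge I^*+\tfrac1{20}\sqrt{n/l}.$$

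**Proof:** (a) Put $R(\phi)=E\,L_{\phi_W}(c(X,Y))$. By (4), $I(f_\phi)\le R(\phi)$. By concavity and Jensen's inequality given $X$, $R(\phi^*)\le I^*$. Hence

$$I(\hat f_{OE})\le I^*+2\sup_\phi|R(\phi)-\hat R(\phi)|.$$

We use a standard consequence of Dudley's entropy bound [15] and the bounded differences inequality. Suppose a class of $[0,1]$-valued functions has supremum-norm covering numbers at most $(3/\epsilon)^D$ for $0<\epsilon\le1$, where $D\ge1$. Then, with probability at least $1-\delta$, all its empirical means are within $O\big(\sqrt{(D+\ln(1/\delta))/l}\big)$ of their expectations. By (3), this applies to the functions $(v,c)\mapsto L_{\phi_v}(c)/N$ with $D=K2^N$.

(b) Let $A_1,\dots,A_n$ be the sets of $N/2$ sensors that contain sensor 1. Fix $\sigma\in\{-1,1\}^n$, $\epsilon=\frac18\sqrt{n/l}$ and a small $\eta\in(0,\frac12)$. Draw $k$ uniformly from $[n]$, and then a bit $B$ with $P(B=1\mid k)=\frac12+\epsilon\sigma_k$. Set

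$$X=|B-\eta k/n|,\qquad Y^{(i)}=1_{\{i\in A_k\}}.$$

The input determines $k$ and $B$, and $|X-B|\le\eta$.

Give weight 1 to the $N/2$ sensors that read $B$. If $B$ is the less likely bit for $k$, give weight 1 to one further sensor as well. All these sets have at least $N/2$ members, and no two are complementary halves. So they intersect pairwise, and

$$I^*\le\tfrac12-\epsilon+N\eta.$$

Let $q_k\in[0,1]$ be the mean output of $\hat g$ on the output vector of $A_k$. Then

$$I(\hat g)\ge\tfrac12-\epsilon-\eta+\frac{2\epsilon}n\sum_k\big|q_k-1_{\{\sigma_k=1\}}\big|.$$

Two sample distributions that differ only in $\sigma_k$ have Kullback–Leibler divergence

$$\frac ln\,2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16\,l\epsilon^2}{n}=\frac14.$$

By Pinsker's inequality, their total variation distance is less than $1/2$. Hence the average over $\sigma$ of $E|q_k-1_{\{\sigma_k=1\}}|$ is at least $1/4$ for every $k$. For some $\sigma$ we therefore have $E\,I(\hat g)-I^*\ge\epsilon/2-(N+1)\eta$. A small enough $\eta$ gives the claim. $\square$

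Since $n$ is of order $2^N/\sqrt N$, the two bounds agree in their dependence on $l$ and in their exponential dependence on $N$. For $K=1$ and fixed $\delta$, they differ by a factor $O(N^{5/4})$.

## 5 Conclusions

For costs of negative type, the lower envelope principle extends to fusers that do not know the input. The choice of one sensor per input is replaced by a choice of pairwise overlapping weights. The resulting projective fuser has the least guaranteed error among equivariant projective fusers when the cost is unbounded and translation-invariant. It has the least guaranteed error among all projective fusers when Theorem 2.1(c) applies with $\theta=0$. For bounded costs and finitely many values of $W$, its error bound can be reached from a sample at a distribution-free rate.

We have not determined the exact projective optimum outside these cases, and Proposition 4.1 shows that computing it is hard in general. Also open are the worst ratio between that optimum and $I^*$ for general metric costs, and the polynomial gap in Theorem 4.1.

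## References

[1] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Springer, third edition, 2006.

[2] A. Ambainis, M. Kokainis, K. Prūsis, and J. Vihrovs. All classical adversary methods are equivalent for total functions. In *Symposium on Theoretical Aspects of Computer Science*, 2018.

[3] A. Balsubramani and Y. Freund. Optimal binary classifier aggregation for general losses. In *Advances in Neural Information Processing Systems*, 2016.

[4] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[5] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 2004.

[6] H. de Oliveira, Y. Ishii, and X. Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

[7] H. Garcia-Molina and D. Barbara. How to assign votes in a distributed system. *Journal of the ACM*, 32, 1985.

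[8] J. Hersch. Quatre propriétés isopérimétriques de membranes sphériques homogènes. *Comptes Rendus de l'Académie des Sciences de Paris*, 270, 1970.

[9] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

[10] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

[11] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41, 1994.

[12] N. S. V. Rao. Projective method for generic sensor fusion problem. In *IEEE/SICE/RSJ International Conference on Multisensor Fusion and Integration for Intelligent Systems*, pages 1–6, 1999.

[13] N. S. V. Rao. Nearest neighbor projective fuser for function estimation. In *Fifth International Conference on Information Fusion*, 2002.

[14] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

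[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
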